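# Regional source localization without communication: the triangular lattice is optimal at every noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regional source localization by sensors that do not communicate. Each sensor is responsible for its Voronoi region and decides, from its own noisy signal strength, whether to claim the source. We determine the exact trade-off, in a large network, between the probability that the right sensor claims and the expected number of claims. The optimization is over all sensor positions and all decision rules, with no assumption of uniform density. At every noise level the triangular lattice with a common threshold is optimal, and a stability estimate measures the cost of departing from it. Even with perfect measurements, the expected number of mistaken sensors is asymptotically at least $7-4\sqrt3\approx0.0718$. The proof rests on a sharp inequality for discs of arbitrary unequal radii in Voronoi cells. This inequality contains the density forms of two theorems of L. Fejes Tóth: the moment theorem and the bound for Minkowski arrangements.

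## I. Introduction

### A. Problem description and motivation

In the regional localization problem of Dandach and Bullo [1], each of $N$ sensors is attached to one region of a planar environment, and the task is to find the region that holds a source. Their limited communication algorithm lets each sensor weigh the regions in its neighborhood against the hypothesis that the source is elsewhere. Its convergence analysis assumes at least two neighbors per sensor. They also observe that one noise-free reading is sometimes enough, because the circle of possible source positions may lie inside a single region.

This observation suggests removing every link. Each sensor must then answer alone whether the source is in its own Voronoi region. We call such a network *silent*. How well can a silent network perform, and where should its sensors be?

A sensor measures only distance, so its region should be as round as possible. Regular hexagons are the natural guess, but the sensors are free to cluster, to own regions of very different sizes, and to use different thresholds. For general convex regions this freedom drives the noise-free error to zero (Section VI). We prove that for Voronoi regions it gains nothing.

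### B. Literature review

Sequential versions of regional localization appear in [2]. Chen, Hou and Sha [3] let nodes volunteer to track a target on the basis of their own signal strength and the Voronoi diagram. Buyukkalayci et al. [4] pool measurements to form a list of the sensors likely to be nearest to a target. These works treat a given layout. We know of no sharp bound over all layouts for silent decisions.

The closest results are geometric and fall into two groups. In the first, all sites use the same function of distance. Fejes Tóth's moment theorem [5], [6] then shows that regular hexagons are optimal. In particular, it bounds the area covered by congruent discs. A variant for quadratic forms is given in [7]. The area covered exactly once by a lattice of congruent discs is maximized in [8], [9], where the constant $4\sqrt3-6$ occurs.

In the second group the radii may differ, but the discs obey a separation condition. Fejes Tóth [10] bounded the density of a *Minkowski arrangement*, in which no disc contains the center of another in its interior. After halving the radii, his theorem says that discs lying inside the Voronoi cells of their centers have density at most $\pi/\sqrt{12}$. Pinchasi and Wolansky [11] give another proof. Böröczky and Szabó [12] and Kadlicskó and Lángi [13] treat more general separation conditions.

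Silent sensors lead to discs that are unequal and also cross the boundaries of their cells, so neither group applies. The usual proof of the moment theorem uses the fact that cells have at most six sides on average. With unequal radii that average must be weighted by the squared radii, and the weighted average can exceed six.

### C. Contributions

We prove a sharp bound on the total area that arbitrary discs occupy inside their own Voronoi cells (Theorem III.4). It needs neither equal radii nor separation, and it includes an explicit stability term.

From it we obtain the optimal trade-off between detection and false claims for silent networks at every noise level (Theorems V.2 and V.3). This gives the least asymptotic number of mistakes that the limited communication algorithm of [1] can make on the empty graph (Corollary V.4).

The main new step is a choice of disjoint angular windows in a convex polygon, which removes the radii from the problem. What remains is one inequality for triangles.

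### D. Paper organization

Section II defines the model and the optimal trade-off curve. Section III proves the geometric inequality. Section IV describes two silent algorithms, and Section V proves optimality. Section VI gives examples and Section VII concludes. The inequality for triangles is proved in the appendix.

## II. Problem formulation

Let $C\subset\mathbb R^2$ be compact and convex, with area $A>0$ and perimeter $p$. We write $|\cdot|$ for area, $B(x,r)$ for a closed disc, and $\Omega_t$ for the closed $t$-neighborhood of a set $\Omega$. Sensors occupy distinct points $x_1,\dots,x_N\in C$, and sensor $i$ owns the region

$$V_i=\{y\in C:\|y-x_i\|\le\|y-x_j\|\text{ for all }j\}.$$

The source $s$ is uniform on $C$. Sensor $i$ observes the log-power

$$z_i=\ln P_1-\ln\big(d_0+\|x_i-s\|^\beta\big)+n_i. \tag{1}$$

Here $P_1>0$, $d_0\ge0$ and $\beta>0$ are known. The noise $n_i$ is independent of $s$ and is centered Gaussian with variance $\sigma^2\ge0$. The model of [1] has $P_1=Pd_0$, and $d_0=0$ gives the classical power law. The noises at different sensors may be correlated.

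We measure the fineness of a layout by

$$\delta=\max_{y\in C}\min_i\|y-x_i\|,\qquad \varepsilon=\delta p/A .$$

A *large* network is one with small $\varepsilon$. Some condition of this kind is needed, since a lone sensor that owns all of $C$ need never err. The condition does not restrict the relative sizes of the regions.

### A. Silent rules and their performance

A *silent rule* for sensor $i$ is a possibly randomized test, based on $z_i$ alone, that decides whether to *claim* the source. The test may be designed with full knowledge of the layout. Define

$$D=\operatorname{Prob}[\text{the owner of }s\text{ claims}],\qquad L=\mathbb E[\text{number of claims}].$$

The probability of a miss is $1-D$, and the expected number of false claims is $L-D$. The expected number of mistaken sensors is therefore

$$M=1-2D+L .$$

### B. The hexagonal trade-off curve

Let $H$ be a regular hexagon of unit area centered at the origin. Let $G(a)$ be the area of its intersection with the concentric disc of area $a$, and put

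$$c(\nu)=\sqrt3\,\tan(\nu\pi/6),\qquad 0\le\nu\le1 .$$

Suppose a fraction $\nu\in(0,1)$ of the bounding circle lies outside $H$. Then $a=(\pi/\sqrt{12})\sec^2(\nu\pi/6)=c'(\nu)$. The intersection consists of six sectors of total area $(1-\nu)a$ and six triangles of total area $c(\nu)$. Since $c$ is convex,

$$G(a)=\min_{0\le\nu\le1}\big\{(1-\nu)a+c(\nu)\big\}. \tag{2}$$

The minimizer $\nu(a)$ is continuous. It equals $0$ exactly for $a\le\pi/\sqrt{12}$, where $G(a)=a$, and $1$ exactly for $a\ge2\pi/\sqrt{27}$, where $G(a)=1$. Thus $G$ is concave, with $G'(a)=1-\nu(a)$.

To include noise, let $\tau=\sigma/\beta$ and $\xi=\exp(\tau Z-\tau^2)$ with $Z$ standard normal, so that $\mathbb E\xi^2=1$. For $0<\mu<1$ define

$$G_\tau(a)=\mathbb E\,G(a\xi^2),\qquad \Gamma_\tau(\mu)=\max_{a\ge0}\{G_\tau(a)-\mu a\}.$$

The derivative $G_\tau'(a)=\mathbb E[\xi^2(1-\nu(a\xi^2))]$ falls continuously from $1$ to $0$, so it equals $\mu$ at some $a_\mu>0$. By (2), the random variable $\nu_*=\nu(a_\mu\xi^2)$ satisfies

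$$\mathbb E[(1-\nu_*)\xi^2]=\mu,\qquad \mathbb E\,c(\nu_*)=\Gamma_\tau(\mu),\qquad \operatorname{Prob}[0<\nu_*<1]>0. \tag{3}$$

For $\tau>0$ the last property holds because $\xi$ has a positive density on $(0,\infty)$. For $\tau=0$ we have $\nu_*=1-\mu$ and $\Gamma_0(\mu)=c(1-\mu)$.

## III. Geometric properties of unequal discs in Voronoi cells

In this section we bound the area of a disc inside one cell, sum the bound over all cells, and regroup the sum by Delaunay triangles. Throughout, $0\le\nu\le1$.

Let $V$ be a compact convex polygon with $x$ in its interior. For a side $e$, let $h_e$ be the distance from $x$ to its line and $\psi_e$ the direction angle of its outer normal. Seen from $x$, the endpoints of $e$ have directions $\psi_e+\phi_e^-$ and $\psi_e+\phi_e^+$, where $-\pi/2<\phi_e^-<\phi_e^+<\pi/2$. These two angles may have the same sign. Define

$$S_\nu(V,x)=\sum_e\frac{h_e^2}{2}\big(\tan\nu\phi_e^+-\tan\nu\phi_e^-\big)\ \ge0 .$$

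For a regular hexagon centered at $x$ we have $S_\nu(V,x)=c(\nu)|V|$.

**Lemma III.1 (The window property).** *For every $r\ge0$,*

$$|V\cap B(x,r)|\le(1-\nu)\pi r^2+S_\nu(V,x).$$

*Proof.* Number the $m$ sides counterclockwise, with $\psi_1<\dots<\psi_m<\psi_{m+1}=\psi_1+2\pi$. Consecutive sides share a vertex, so $\psi_e+\phi_e^+=\psi_{e+1}+\phi_{e+1}^-$. Assign to side $e$ the window of directions

$$I_e=[\psi_e+\nu\phi_e^-,\ \psi_e+\nu\phi_e^+].$$

The left end of $I_{e+1}$ exceeds the right end of $I_e$ by

$$(\psi_{e+1}-\psi_e)-\nu(\phi_e^+-\phi_{e+1}^-)=(1-\nu)(\psi_{e+1}-\psi_e)\ge0 .$$

Hence the windows do not overlap, and the gaps between them have total angle $2\pi(1-\nu)$. The part of $B(x,r)$ in the gaps has area $(1-\nu)\pi r^2$.

The part of $V$ in the window $I_e$ lies in the triangle cut from that window by the line of $e$. The area of this triangle is the $e$th term of $S_\nu(V,x)$. ∎

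For a triangle $T$ with sides $\ell_1,\ell_2,\ell_3$, define its *quality* and *defect* by

$$q(T)=\frac{4\sqrt3\,|T|}{\ell_1^2+\ell_2^2+\ell_3^2},\qquad \omega(T)=\big(1-q(T)^2\big)|T|.$$

By Weitzenböck's inequality, $\omega(T)\ge0$, with equality only for equilateral triangles. Put $\gamma(\nu)=\nu(1-\nu^2)/48$.

**Lemma III.2 (The triangle property).** *Let $T$ be any nondegenerate triangle, and let $\alpha_j$ be the angle opposite $\ell_j$. Then*

$$\frac14\sum_{j=1}^3\ell_j^2\tan\!\Big(\nu\Big(\frac\pi2-\alpha_j\Big)\Big)\le c(\nu)|T|-\gamma(\nu)\,\omega(T).$$

The proof is in the appendix. Obtuse triangles are included, and one term on the left is then negative or zero. We next use the standard signed decomposition of Voronoi cells by circumcenters; see [14] for another use of it.

**Lemma III.3 (Summation over a periodic layout).** *Let $\mathcal X\subset\mathbb R^2$ be nonempty, locally finite, and invariant under a lattice with fundamental area $A_0$. Let $V_x$ be its Voronoi cells, and fix a periodic Delaunay triangulation. With both sums taken over one period,*

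$$\sum_xS_\nu(V_x,x)\le c(\nu)A_0-\gamma(\nu)\sum_T\omega(T).$$

*Proof.* Take an edge of the triangulation, of length $\ell$, with opposite angles $\alpha$ and $\alpha'$ in its two triangles. The two circumcenters lie on its perpendicular bisector. Their signed distances from its midpoint are $(\ell/2)\cot\alpha$ and $(\ell/2)\cot\alpha'$, each measured toward its own triangle.

The dual Voronoi side joins these circumcenters. Up to interchanging $\alpha$ and $\alpha'$, it has $h_e=\ell/2$, $\phi_e^+=\pi/2-\alpha$ and $\phi_e^-=\alpha'-\pi/2$. It therefore contributes

$$\frac{\ell^2}{8}\Big[\tan\!\big(\nu(\tfrac\pi2-\alpha)\big)+\tan\!\big(\nu(\tfrac\pi2-\alpha')\big)\Big]$$

to each of two cells. If the circumcenters coincide, there is no dual side. In that case $\alpha+\alpha'=\pi$ and the expression is zero.

Grouping the terms by triangles gives the sum of the left sides of Lemma III.2. The triangles of one period have total area $A_0$. ∎

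**Theorem III.4 (Unequal discs in Voronoi cells).** *Let $x_1,\dots,x_N$ be distinct points and let $r_1,\dots,r_N\ge0$. Let $U_i\subset B(x_i,r_i)$ be a measurable subset of the Voronoi cell of $x_i$. Let $\Omega$ be a compact set of positive area that contains every $x_i$ and every disc $B(y,\|y-x_i\|)$ with $y\in U_i$. Then*

$$\sum_i|U_i|\le|\Omega|\;G\Big(\frac{\sum_i\pi r_i^2}{|\Omega|}\Big). \tag{4}$$

*More precisely, for every $\nu\in[0,1]$,*

$$\sum_i|U_i|\le(1-\nu)\sum_i\pi r_i^2+c(\nu)|\Omega|-\gamma(\nu)\sum_{T\in\mathcal T}\omega(T). \tag{5}$$

*Here $\mathcal T$ consists of the triangles, if any, of a Delaunay triangulation of the $x_i$ whose closed circumdiscs lie in $\Omega$.*

*Proof.* We surround the layout with auxiliary points, a device also used in [11]. Choose a triangular lattice $\Lambda$ so coarse that the translates of $\Omega$ by $\Lambda$ are disjoint. For an integer $m$, let $\eta$ be the spacing of $m^{-1}\Lambda$. Let $\mathcal X$ consist of the sets $x_i+\Lambda$ and the points of $m^{-1}\Lambda$ outside $\Omega+\Lambda$.

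No added point lies in $\Omega$. Hence $U_i$ is contained in the cell $V_{x_i}$ of $\mathcal X$. For the same reason, $\mathcal T$ is part of a periodic Delaunay triangulation of $\mathcal X$.

A point of $m^{-1}\Lambda$ farther than $2\eta$ from $\Omega+\Lambda$ keeps its regular hexagonal cell. These hexagons cover every point farther than $3\eta$ from $\Omega+\Lambda$. They therefore contribute at least $c(\nu)(A_0-|\Omega_{3\eta}|)$ to the left side of Lemma III.3. All the other terms on that side are nonnegative, so

$$\sum_iS_\nu(V_{x_i},x_i)\le c(\nu)|\Omega_{3\eta}|-\gamma(\nu)\sum_{T\in\mathcal T}\omega(T).$$

Apply Lemma III.1 to each $V_{x_i}$ and let $m\to\infty$. Compactness gives $|\Omega_{3\eta}|\to|\Omega|$, which proves (5). Dropping the last term and using (2) gives (4). ∎

**Remark III.5 (Two classical cases).** The choice $\Omega=\bigcup_iB(x_i,2r_i)$ is always allowed. Suppose each disc $B(x_i,r_i)$ lies in its cell. Then (4) gives $a\le G(a)$ for $a=\sum_i\pi r_i^2/|\Omega|$, and so $a\le\pi/\sqrt{12}$. This is the bound for Minkowski arrangements [10].

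Next take $\Omega=C_\delta$, positive $r_i$, and a nonincreasing function $f\ge0$. Applying (4) to each level set of $f$ gives

$$\sum_i\int_{V_i}f\Big(\frac{\|y-x_i\|}{r_i}\Big)dy\le|\Omega|\int_Hf\Big(\frac{\|y\|}{r}\Big)dy,\qquad r^2=\frac{\sum_ir_i^2}{|\Omega|}.$$

For equal $r_i$ this is the moment theorem [5], with $C_\delta$ in place of $C$ on the right. Here every site may have its own scale. □

## IV. Decision making algorithms without communication

We describe two algorithms. The first is the best rule for the criterion $M$ on a given layout. The second will attain the whole optimal trade-off.

### A. Silent MAP estimation

Let $H_i$ be the event $s\in V_i$. On the empty graph, the limited communication algorithm of [1] becomes the following.

> **Algorithm A: Silent MAP**
>
> **Network:** any layout, no links. Sensor $i$ executes:
> 1. Measure $z_i$.
> 2. Compute $p(z_i|H_i)P(H_i)$ and $p(z_i|\overline{H_i})P(\overline{H_i})$.
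> 3. **Return** "claim" if the first number is larger.

This test minimizes the error probability of each sensor, and hence minimizes $M$. Without noise, the arc-length property of [1] describes it simply. Of the part of the measured circle that lies in $C$, more than half must lie in $V_i$.

### B. A common threshold

> **Algorithm B: Common threshold, with parameter $a>0$**
>
> **Network:** the points in $C$ of a triangular lattice with cell area $v$, no links. Sensor $i$ executes:
> 1. Measure $z_i$.
> 2. Set $r_0=e^{-\tau^2}\sqrt{av/\pi}$.
> 3. **Return** "claim" if $z_i\ge\ln P_1-\ln(d_0+r_0^\beta)$.

## V. Optimality of the triangular lattice

We first show that any silent rule can be compared with a disc of random radius. This is a Neyman–Pearson comparison of location experiments, in the spirit of Lehmann [15]. Let $Q$ be the standard Gaussian tail function.

**Lemma V.1 (Reduction to random discs).** *Let $\varphi(\rho)$ be the probability that a silent rule claims when the source is at distance $\rho$. Let $w$ be integrable on $(0,\infty)$, with $w\ge0$ on $(0,\rho_0)$ and $w\le0$ on $(\rho_0,\infty)$, where $\rho_0>0$. Then there is $r\in[0,\infty]$ such that*

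$$\int_0^\infty\varphi(\rho)w(\rho)\,d\rho\le\int_0^\infty\operatorname{Prob}[\rho\le r\xi]\,w(\rho)\,d\rho .$$

*Proof.* If $\sigma=0$, take $r=\rho_0$. Now let $\sigma>0$. If $\varphi(\rho_0)$ is $0$ or $1$, then $\varphi$ is constant, because the laws of the measurement are mutually absolutely continuous. Take $r=0$ or $r=\infty$, respectively.

Otherwise write $\varphi(\rho_0)=Q(t)$. By (1), the means of the measurement at distances $\rho$ and $\rho_0$ differ by at most $\beta|\ln(\rho/\rho_0)|$. The Neyman–Pearson lemma gives

$$Q\big(t+\tau^{-1}|\ln(\rho/\rho_0)|\big)\le\varphi(\rho)\le Q\big(t-\tau^{-1}|\ln(\rho/\rho_0)|\big).$$

Thus $\varphi^*(\rho)=Q(t+\tau^{-1}\ln(\rho/\rho_0))$ satisfies $(\varphi^*-\varphi)w\ge0$. Finally, $\varphi^*(\rho)=\operatorname{Prob}[\rho\le r\xi]$ for $r=\rho_0e^{\tau^2-\tau t}$. ∎

Fix a Delaunay triangulation of the sensors, and define the *irregularity* of the layout by

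$$\Theta=\frac1A\sum_T\omega(T),$$

where the sum is over the triangles whose circumcenter lies in $C$. These triangles have circumradius at most $\delta$.

They also cover every $y\in C$ farther than $\delta$ from $\partial C$. Otherwise $y$ would lie in a disc of radius greater than $\delta$ with no sensor in its interior. Shrinking that disc toward $y$ would give a point of $C$ farther than $\delta$ from every sensor. So small $\varepsilon$ and $\Theta$ mean that most of $C$ is covered by nearly equilateral Delaunay triangles.

**Theorem V.2 (Upper bound for every silent network).** *Let $0<\mu<1$. There are constants $K,\kappa>0$, depending only on $\tau$ and $\mu$, such that every layout with $\varepsilon\le1$ and all silent rules satisfy*

$$D-\mu L\le\Gamma_\tau(\mu)+K\sqrt\varepsilon-\kappa\,\Theta .$$

*Proof.* Let $\varphi_i(\rho)$ be the claim probability of sensor $i$ at distance $\rho$. Then

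$$A(D-\mu L)=\sum_ig_i,\qquad g_i=\int_C\varphi_i(\|y-x_i\|)\big(\mathbf 1_{V_i}(y)-\mu\big)\,dy .$$

Put $b=e^{\tau^2}\sqrt{2/\mu}$ and $R=2b\delta/\sqrt\varepsilon$, so that $R>b\delta>\delta$. Call sensor $i$ *interior* if $B(x_i,R)\subset C$.

*Sensors near the boundary.* If $i$ is not interior, then $g_i\le|V_i|$ and $V_i$ lies within $R+\delta$ of $\partial C$. Since $C$ is convex, these sensors contribute at most

$$p(R+\delta)\le(2b+1)A\sqrt\varepsilon . \tag{6}$$

Set $r_i=0$ for them.

*Interior sensors.* Let $\theta_i(\rho)$ be the total angle of the arcs of $\partial B(x_i,\rho)$ inside $V_i$. By convexity, $\theta_i$ is nonincreasing. It equals $2\pi$ near $0$ and vanishes for $\rho>\delta$. The integrand of $g_i$ is nonpositive outside $B(x_i,R)$, so

$$g_i\le\int_0^R\varphi_i(\rho)\big(\theta_i(\rho)-2\pi\mu\big)\rho\,d\rho .$$

By Lemma V.1 there is $r_i\in[0,\infty]$ with

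$$g_i\le\mathbb E\,|V_i\cap B(x_i,r_i\xi)|-\mu\pi\,\mathbb E\big[\min(r_i\xi,R)^2\big] . \tag{7}$$

We may assume that the right side is nonnegative, since otherwise (7) also holds with $r_i=0$. Now $\xi\ge e^{-\tau^2}$ with probability at least $1/2$. Hence

$$\pi\min(r_i,R)^2\le b^2|V_i|\le\pi b^2\delta^2<\pi R^2 .$$

It follows that $\pi r_i^2\le b^2|V_i|$ and $r_i\le b\delta$. In particular, $r_i\xi>R$ implies $\xi>\varepsilon^{-1/2}$, and so

$$\mathbb E\big[\min(r_i\xi,R)^2\big]\ge r_i^2\big(1-\sqrt\varepsilon\,\mathbb E\xi^3\big).$$

Substituting in (7),

$$g_i\le\mathbb E\,|V_i\cap B(x_i,r_i\xi)|-\mu\pi r_i^2+b^2\sqrt\varepsilon\,|V_i|\,\mathbb E\xi^3. \tag{8}$$

*Summation.* Each expectation in (8) depends only on the law of $\xi$, so we may use the same variable $\xi$ for all sensors. For each value of $\xi$, apply (5) with radii $r_i\xi$, sets $U_i=V_i\cap B(x_i,r_i\xi)$, $\Omega=C_\delta$ and $\nu=\nu_*$. The triangles that define $\Theta$ belong to $\mathcal T$. Taking expectations and using (3),

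$$\sum_i\mathbb E\,|V_i\cap B(x_i,r_i\xi)|\le\mu\sum_i\pi r_i^2+\Gamma_\tau(\mu)|C_\delta|-\kappa A\Theta, \tag{9}$$

where $\kappa=\mathbb E\,\gamma(\nu_*)>0$.

Steiner's formula and $p^2\ge4\pi A$ give $|C_\delta|=A+p\delta+\pi\delta^2\le A(1+2\varepsilon)$. Also $0\le\Gamma_\tau(\mu)\le1$. Combining (6), (8) and (9) proves the theorem with $K=3+2b+b^2\,\mathbb E\xi^3$. ∎

The next theorem shows that the constant $\Gamma_\tau(\mu)$ cannot be improved.

**Theorem V.3 (Attainment by the triangular lattice).** *Fix $a>0$, $\beta$, $\sigma$, and the shape of $C$ up to dilation. Run Algorithm B with $v/A\to0$. If $\sigma>0$, assume also that $d_0v^{-\beta/2}\to0$. Then*

$$\varepsilon\to0,\qquad L\to a,\qquad D\to G_\tau(a).$$

*Proof.* After $C$ is rescaled to unit area, the sensors become dense in it, so $\varepsilon\to0$. Put $\eta=d_0/r_0^\beta$. By (1), sensor $i$ claims exactly when $\|s-x_i\|\le\tilde\xi\sqrt{av/\pi}$, up to a null event, where

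$$\tilde\xi=e^{-\tau^2}\big(e^{n_i}+\eta(e^{n_i}-1)\big)_+^{1/\beta}.$$

If $\sigma=0$, then $\tilde\xi=1$. Otherwise $\eta\to0$, and $\tilde\xi$ converges to $e^{n_i/\beta-\tau^2}$, which has the law of $\xi$. For $\eta\le1$ it is at most $2^{1/\beta}$ times this limit.

Fix $t\ge2$, and call a sensor *deep* if it is farther than $t\sqrt v$ from $\partial C$. The number of all sensors and the number of deep sensors are both $(1+o(1))A/v$.

A deep sensor has a regular hexagonal region and contributes $(v/A)\,\mathbb E\,G(a\tilde\xi^2)$ to $D$. The other regions have total area $o(A)$. Dominated convergence gives $D\to G_\tau(a)$.

Every sensor contributes at most $(v/A)\,a\,\mathbb E\tilde\xi^2$ to $L$, and every deep sensor contributes at least $(v/A)\,\mathbb E\min(a\tilde\xi^2,\pi t^2)$. Passing to the limit and then letting $t\to\infty$ gives $L\to a$. ∎

The extra assumption says that the spacing is large compared with the near-field distance $d_0^{1/\beta}$. It holds automatically for the classical power law.

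**Corollary V.4 (Optimal silent networks).** *Fix $\beta$ and $\sigma$. For any sequence of silent networks with $\varepsilon\to0$:*

1. *If $L\to a$, then $\limsup D\le G_\tau(a)$.*
2. *$\liminf M\ge1-2\Gamma_\tau(1/2)$. This constant is at least $7-4\sqrt3$, with equality when $\sigma=0$.*
3. *If $M\to1-2\Gamma_\tau(1/2)$, then $\Theta\to0$. The same holds if $(L,D)\to(a,G_\tau(a))$ with $0<G_\tau'(a)<1$.*

*On the lattices of Theorem V.3, Algorithm B attains the first bound for every $a>0$, and Algorithm A attains the second.*

*Proof.* For the first statement, if $0<G'_\tau(a)<1$, apply Theorem V.2 with $\mu=G'_\tau(a)$. Concavity gives $\Gamma_\tau(\mu)=G_\tau(a)-\mu a$. If $G'_\tau(a)=1$, then $G_\tau(a)=a$, and we use $D\le L$. If $G'_\tau(a)=0$, then $G_\tau(a)=1$, and we use $D\le1$.

For the second, write $M=1-2(D-L/2)$ and take $\mu=1/2$. Jensen's inequality gives $G_\tau\le G$, so

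$$\Gamma_\tau(1/2)\le\Gamma_0(1/2)=\sqrt3\tan(\pi/12)=2\sqrt3-3 .$$

The third follows from the term $\kappa\Theta$ in Theorem V.2.

Attainment of the first bound is Theorem V.3. With $a=a_{1/2}$, Algorithm B attains the second bound, and Algorithm A does at least as well on the same layout. ∎

**Remark V.5 (Repeated measurements).** For $\sigma=0$, the proof of Theorem V.2 uses only that each claim probability is a function of distance. Hence

$$M\ge7-4\sqrt3-K_0\sqrt\varepsilon,$$

with an absolute constant $K_0$, whenever the law of a sensor's data depends on the source only through its distance. No amount of averaging or sequential sampling removes this floor. □

## VI. Examples

We first compare the three layouts whose Voronoi cells are regular $n$-gons, without noise and in the large-network limit. Algorithm A claims inside the circle that lies half inside the cell. This is the equality case of Lemma III.1 with $\nu=1/2$, so

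$$M=1-\frac{2\tan(\pi/2n)}{\tan(\pi/n)}=\tan^2\frac{\pi}{2n}.$$

The inscribed and circumscribed circles give the last two columns of the table.

| Cells | Least $M$ | Largest $D$ with no false claims | Least $L$ with no misses |
|---|---|---|---|
| triangles | $1/3$ | $0.605$ | $2.418$ |
| squares | $3-2\sqrt2\approx0.172$ | $0.785$ | $1.571$ |
| hexagons | $7-4\sqrt3\approx0.072$ | $0.907$ | $1.209$ |

By Corollary V.4, every entry of the last row is optimal over all layouts. The next two examples show that the floor depends on both the Voronoi regions and the absence of links.

*Other convex regions.* Cut $C$ into small convex pieces. By Vitali's covering theorem, each piece contains finitely many disjoint discs $B(x_i,r_i)$ that cover all but a fraction $\eta$ of it, for any $\eta>0$. Within the piece, assign $y$ to the index that minimizes $\|y-x_i\|^2-r_i^2$. The resulting regions are convex, and each contains its own disc. Let each noise-free sensor claim exactly on its disc. There are no false claims, and $M\le\eta$. Voronoi regions, which [1] shows to be optimal for two communicating noise-free sensors, are therefore not the best convex regions for silent sensors.

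*One neighbor.* In the triangular lattice, a hexagonal cell is symmetric about the line joining its sensor to any nearest neighbor. Two exact distances determine the source up to reflection in this line. By the reflection argument of [1], a sensor with such a cell needs only one neighbor's noise-free reading, besides its own, to decide without error whether it owns the source.

## VII. Conclusion

We have determined the best performance of a large silent network with Voronoi regions, over all layouts and all rules. The optimal trade-off is $D=G_{\sigma/\beta}(L)$, and the triangular lattice attains it. The geometric reason is that discs of unequal radii fit their Voronoi cells no better, in total, than equal discs fit regular hexagons.

Two questions are not settled here. When $\sigma>0$ and the spacing is required to be comparable to $d_0^{1/\beta}$, the upper bound holds but we have not shown it to be sharp. Also, $M$ counts mistaken sensors, and a lower bound on it does not give the same bound on the probability that at least one sensor errs.

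## Appendix

*Proof of Lemma III.2.* By continuity we may assume $0<\nu<1$. We write the tangent as a positive mixture of rational functions, and prove the inequality for each of them.

*Step 1: an integral representation.* For all real $t$,

$$\tan(\nu\arctan t)=\int_0^1\frac{t\,k(v)}{1+v^2t^2}\,dv,\qquad k(v)=\frac2\pi\,\frac{\sin\nu\pi}{\cosh(2\nu\operatorname{artanh}v)+\cos\nu\pi}>0. \tag{10}$$

This is an instance of the classical Nevanlinna representation, and we verify it directly.

Let $F(z)=\tanh(\nu\operatorname{artanh}z)$ on the complex plane slit along $(-\infty,-1]$ and $[1,\infty)$. There $|\operatorname{Im}\operatorname{artanh}z|<\pi/2$, so $F$ is holomorphic and bounded, and $F(0)=0$. On the upper sides of the slits, at $x=\pm1/v$, we have $\operatorname{artanh}(x+i0)=\pm\operatorname{artanh}v+i\pi/2$. Hence $\operatorname{Im}F(x+i0)=\frac\pi2k(v)$, and the values on the lower sides are the complex conjugates.

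Since $F(z)/z$ vanishes at infinity, Cauchy's formula gives

$$\frac{F(z)}z=\frac1\pi\int_{|x|>1}\frac{\operatorname{Im}F(x+i0)}{x(x-z)}\,dx=\int_1^\infty\frac{k(1/x)}{x^2-z^2}\,dx=\int_0^1\frac{k(v)}{1-v^2z^2}\,dv .$$

Setting $z=it$ proves (10). Evaluating (10) at $t=1/\sqrt3$, and comparing the coefficients of $t^3$ at $t=0$, gives

$$\int_0^1\frac{3k(v)}{3+v^2}\,dv=c(\nu),\qquad \int_0^1v^2k(v)\,dv=\frac{\nu(1-\nu^2)}3 . \tag{11}$$

*Step 2: cotangent coordinates.* Let $t_j=\cot\alpha_j$, $X=t_1+t_2+t_3$, $Y=t_1t_2t_3$ and $q=q(T)$. For every triangle,

$$t_1t_2+t_2t_3+t_3t_1=1,\qquad \ell_j^2=2|T|(X-t_j),\qquad X=\sqrt3/q .$$

The inequality $(x+y+z)^2\ge3(xy+yz+zx)$ holds for all real numbers. Applied to $t_1,t_2,t_3$, and then to their pairwise products, it gives

$$X^2\ge3,\qquad XY\le\tfrac13 . \tag{12}$$

Since $\arctan t_j=\pi/2-\alpha_j$, formula (10) shows that the left side of the lemma equals

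$$\frac{|T|}2\int_0^1J(v^2)\,k(v)\,dv,\qquad J(u)=\sum_{j=1}^3\frac{t_j(X-t_j)}{1+ut_j^2}.$$

By (11), it now suffices to prove that

$$J(u)\le\frac6{3+u}-\frac u8\,(1-q^2),\qquad 0\le u\le1 . \tag{13}$$

*Step 3: the rational inequality.* With $u=v^2$, putting the fractions over a common denominator gives

$$J(u)=\operatorname{Re}\sum_{j=1}^3\frac{t_j(X-t_j)}{1+ivt_j}=\operatorname{Re}\,\frac{2-2uXY+iv(X+3Y)}{1-u+iv(X-uY)} .$$

The squared modulus of the denominator is

$$\Delta=(1-u)^2+u(X-uY)^2=\prod_j(1+ut_j^2)>0 .$$

Thus

$$\Delta\,J(u)=2(1-u)(1-uXY)+u(X+3Y)(X-uY).$$

Expanding, we obtain

$$\frac6{3+u}-J(u)=\frac{uW}{(3+u)\Delta}, \tag{14}$$

where

$$W=-8(1-u)+(3-u)X^2-(u^2+16u+3)XY+9u(u+1)Y^2 .$$

Put $y=Y-X/9$. Then

$$W=9u(u+1)\,y^2+\Big(3-u-\frac{u(u+1)}9\Big)(X^2-3)+(3+14u-u^2)\Big(\frac13-XY\Big).$$

By (12), all three terms are nonnegative. The coefficient of $X^2-3$ is at least $16/9$, and $X^2-3=(1-q^2)X^2$. Therefore

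$$W\ge(1-q^2)\Big(9uy^2+\frac{16}9X^2\Big).$$

On the other hand, $X-uY=(1-u/9)X-uy$, so

$$\Delta\le1+2X^2+2uy^2\le2\Big(9uy^2+\frac{16}9X^2\Big).$$

Hence $W/\Delta\ge(1-q^2)/2$. Since $3+u\le4$, identity (14) gives (13). ∎
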